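\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\KL}{\mathrm{KL}}

\title{Concentrated Differential Privacy at Bounded VC Dimension:\\Learning and Query Release with Sublogarithmic Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke showed that, for answering statistical queries, zero-concentrated differential privacy (zCDP) saves at most quadratically in sample complexity over pure differential privacy. We prove that a polynomial saving is available for \emph{every} family of queries of bounded VC dimension. If such a family separates the points of its universe $\X$, then pure privacy needs $\Theta(\log|\X|)$ samples, whereas $(\log|\X|)^{7/8+o(1)}$ suffice under zCDP. Likewise, every finite class $H$ of bounded VC dimension can be learned properly and agnostically under zCDP from $(\log|H|)^{7/8+o(1)}$ samples. To our knowledge, no bound of the form $o(\log|H|)$ was known for all such classes, even under approximate differential privacy.
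\end{abstract}

\section{Introduction}

The exponential mechanism \cite{MT07} learns any finite class $H$ from $O(\log|H|)$ samples \cite{KLNRS11}. It also answers any family of counting queries of VC dimension $v$ over a universe $\X$ from $O(v\log|\X|)$ samples \cite{BLR08}. Without privacy, the VC dimension alone governs both tasks. Under pure differential privacy, packing arguments show that the logarithms cannot be removed \cite{HT10}.

Bun and Steinke \cite{BS16}, building on Dwork and Rothblum \cite{DR16}, introduced zero-concentrated differential privacy (zCDP). For this notion, packing forces only the \emph{square root} of the logarithm. They showed that histograms attain this bound, and asked what determines the sample complexity of zCDP in general.

Some problems gain nothing from the relaxation. Choosing the largest of $N$ unrelated means needs $\Omega(\log N)$ samples even under approximate privacy \cite{SU17}. That problem, however, has VC dimension $\log N$. The known savings at small VC dimension use special structure, such as an order, convexity, or a small Littlestone dimension. This leaves a basic question: is there a class of bounded VC dimension on which the exponential mechanism cannot be improved?

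We show that there is not.

\subsection{Results}

For $h:\X\to\{0,1\}$ and a dataset $x\in\X^n$, write $h(x)=\frac1n\sum_i h(x_i)$ and $\opt(H,x)=\max_{h\in H}h(x)$. The \emph{dual} of a class is obtained by exchanging the roles of points and functions. If a class has VC dimension $v$, its dual has VC dimension less than $2^{v+1}$ \cite{Ass83}.

Below, $C$ is an absolute constant, $\alpha,\beta\in(0,1/2)$ and $\rho\in(0,1]$. Classes and universes are finite with at least two elements, and $\log$ is to base $2$.

\subsubsection{Selection and Learning}

\begin{thm}\label{thm:main}
Suppose $H\subseteq\{0,1\}^\X$ and its dual have VC dimension less than $d$. Let $L=\log|H|$ and suppose
$$n\ \ge\ \left(\frac{d\log(nL/\beta)}{\alpha}\right)^{C}\cdot\frac{L^{7/8}}{\sqrt\rho}.$$
Then there is a $\rho$-zCDP mechanism that, on every $x\in\X^n$, outputs $h\in H$ with $h(x)\ge\opt(H,x)-\alpha$ with probability at least $1-\beta$.
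\end{thm}

Apply this to the functions that indicate whether a concept classifies a labelled example correctly. Uniform convergence then gives the following.

\begin{cor}\label{cor:learn}
Fix $v,\alpha,\beta,\rho$. Every class $H$ of VC dimension at most $v$ has a proper agnostic $\rho$-zCDP learner using $(\log|H|)^{7/8+o(1)}$ samples.
\end{cor}

By \cite[Proposition 1.3]{BS16}, our upper bounds also hold under $(\eps,\delta)$-differential privacy for $\eps\le1$, with $1/\sqrt\rho$ replaced by $O(\sqrt{\log(2/\delta)}/\eps)$.

\subsubsection{Query Release}

\begin{thm}\label{thm:release}
Suppose $Q\subseteq\{0,1\}^\X$ and its dual have VC dimension less than $d$. Let $n$ satisfy the bound of Theorem \ref{thm:main} with $L=\log|\X|$ and a larger constant $C$. Then there is a $\rho$-zCDP mechanism that, on every $x\in\X^n$, outputs a distribution $p$ on $\X$ with $\max_{q\in Q}|\E_p[q]-q(x)|\le\alpha$ with probability at least $1-\beta$.
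\end{thm}

Points that no query distinguishes can be merged, so we may assume that $Q$ separates points. The $|\X|$ constant datasets then form a packing. This gives the lower bounds in the next statement, by \cite{HT10} and \cite[Lemma 7.4]{BS16}. The upper bound for pure privacy is from \cite{BLR08}.

\begin{cor}\label{cor:sep}
Fix $v,\alpha,\beta,\rho,\eps$. For every family $Q$ of VC dimension at most $v$ that separates the points of $\X$, the sample complexity of answering $Q$ is $\Theta(\log|\X|)$ under $\eps$-differential privacy. Under $\rho$-zCDP it lies between
$$\Omega\big((\log|\X|)^{1/2}\big)\qquad\text{and}\qquad(\log|\X|)^{7/8+o(1)}.$$
\end{cor}

\subsubsection{The Idea of the Proof}

Changing a $\delta$ fraction of the rows can move an empirical mean by $\delta$. This is why the exponential mechanism needs about $L$ rows. We construct a score that, apart from a small number of discrete alternatives, moves by only about $\delta^{4/3}$.

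The score is an average of distances in a public graph. Its vertices are small sets of hypotheses, which we call containers. The dataset determines a distribution on containers that hold good hypotheses. Deleting a $\delta$ fraction of the rows changes only about a $\delta$ fraction of these containers, and each of them moves along a single edge. The VC bounds limit the degree of the graph to about $2^{\delta^{1/3}L}$. We can therefore give each edge length about $\delta^{1/3}$ while keeping balls of radius one much smaller than $H$.

Optimizing this score privately produces a subclass of size $\sqrt{|H|}$ that still has a good hypothesis. We then repeat.

\subsection{Related Work}

Under approximate privacy, Moran and Yan \cite{MY26} learn classes of Littlestone dimension $\ell$ from $O(\ell\log\ell)$ samples. This does not improve on $\log|H|$ in general, since $\ell$ can be of order $\log|H|$ at VC dimension one. Much better bounds are known for particular classes, including thresholds \cite{CLNSS23} and all classes of VC dimension one \cite{Yan25}. In the other direction, Stemmer and Tsfadia \cite{ST26} found classes of VC dimension at most two that need $\Omega(\log\log\log|H|)$ samples. Corollary \ref{cor:learn} shows that their bound cannot be raised to $(\log|H|)^{1-o(1)}$.

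Private multiplicative weights \cite{HR10} answers $Q$ from about $\sqrt{\log|\X|}\cdot\log|Q|$ samples, which is of order $(\log|\X|)^{3/2}$ in the setting of Corollary \ref{cor:sep}. B{\l}asiok, Bun, Nikolov and Steinke \cite{BBNS19} match the zCDP packing bound for average error at constant accuracy. For maximum error they lose a factor of $\log|Q|$.

We use several known ideas.
\begin{itemize}
\item Random priorities come from min-wise hashing \cite{Bro97}.
\item Lemma \ref{lem:isolate} uses random weights in the spirit of the isolation lemma \cite{MVV87}. It is a robust relative of the fact that a VC class has a concept with a small teaching set \cite{CCT16}.
\item Section \ref{sec:graph} combines Clarkson's sampling argument \cite{Cla95} with the repeated removal of influential rows, as in \cite{CLNSS23}.
\item Lemma \ref{lem:select} is an inverse sensitivity mechanism \cite{AD20} with a Gaussian tail. See \cite{Fit26,NG27} for related uses of distance penalties and neighbourhood growth.
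\end{itemize}

\subsection{Further Work}

We do not determine the right exponent between $1/2$ and $7/8$. Our bounds are polynomial in the dual VC dimension, so they may be exponential in the VC dimension, and we do not know whether this is necessary. The mechanisms are not efficient, and we have not tried to reduce the large constant $C$.

\section{Preliminaries}

Let $Z$ be the privacy loss of a mechanism $M$ on datasets $x,x'$ that differ in one row. That is, $Z=\ln(\P[M(x)=y]/\P[M(x')=y])$ for $y\sim M(x)$. The mechanism is \emph{$\rho$-zCDP} if $\E[e^{tZ}]\le e^{t(t+1)\rho}$ for all such pairs and all $t>0$.

We use the following facts from \cite{BS16}. The parameter adds under adaptive composition. It is preserved by postprocessing and by mixing over data-independent randomness. It becomes $a^2\rho$ for groups of size $a$. Finally, $\eps$-differential privacy implies $(\eps^2/2)$-zCDP.

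\begin{defn}
A class $H\subseteq\{0,1\}^\X$ has \emph{exponent $d$} if, for every $N\ge2$, it has at most $N^d$ patterns on any $N$ points, and the points of $\X$ have at most $N^d$ patterns on any $N$ members of $H$.
\end{defn}

By the Sauer--Shelah lemma, the classes in Theorems \ref{thm:main} and \ref{thm:release} have exponent $d$. We prove Theorem \ref{thm:main} assuming only this property, which passes to subclasses.

\subsection{Priorities}

\begin{lem}\label{lem:priority}
Let $|\Omega|\le2^a$ for an integer $a\ge2$, and let $\mathcal F$ be a family of subsets of $\Omega$. There is $\pi:\Omega\to\{0,\dots,2a\}$ such that, for all nonempty $F\in\mathcal F$ and all $t\ge0$,
$$\big|\{\omega\in F:\pi(\omega)\ge\max\nolimits_F\pi-t\}\big|\le2^{t+1}\Gamma,\qquad\text{where }\Gamma=\ln(14a^2|\mathcal F|).$$
\end{lem}
\begin{proof}
Choose the values independently with $\P[\pi(\omega)\ge j]=2^{-j}$. Some value exceeds $2a$ with probability at most $1/8$. Fix $F$ and $j,t\in\{0,\dots,2a\}$. The probability that more than $2^{t+1}\Gamma$ elements of $F$ have value at least $j$, but none has value above $j+t$, is at most $(1-2^{-t-1})^{2^{t+1}\Gamma}\le e^{-\Gamma}$. There are at most $7a^2|\mathcal F|$ triples $(F,j,t)$, so with positive probability none of these events occurs.
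\end{proof}

We call $\pi$ a \emph{priority}. We order $\Omega$ by decreasing priority, with ties broken once and for all. The word ``first'' always refers to this order.

\subsection{From Few Values to zCDP}

\begin{lem}\label{lem:select}
There is an absolute constant $c\ge1$ with the following property. Let $F$ be a partial function from $\X^n$ to a finite set $\Y$ that takes at most $e^g$ values on each Hamming ball of radius $k$. Suppose $\eps\le1\le u$ and
$$\eps k\ge8\big(g+\sqrt{\ln|\Y|}+u\big).$$
Then there is a $c\eps^2$-zCDP mechanism on $\X^n$ that, whenever $F(x)$ is defined, outputs a value $F(x')$ with $x'$ within distance $k$ of $x$, except with probability $e^{-u}$.
\end{lem}
\begin{proof}
For $y\in\Y$, let $\ell(x,y)$ be the distance from $x$ to $F^{-1}(y)$, capped at $k$. Add an outcome $\bot$ with $\ell(x,\bot)=k/4$. Put $V=\eps\max\{0,\ell-k/2\}$, and sample with probability proportional to $\exp(-\eps\ell-V^2)$.

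If $F(x)$ is defined, the normalizing constant is at least $1$. So $\bot$ and the outcomes with $\ell=k$ have total probability at most $e^{-\eps k/4}+|\Y|e^{-\eps k-\eps^2k^2/4}\le e^{-u}$.

For every $x$, the normalizing constant is at least $e^{-\eps k/4}$. Separating the cases $\ell\le k/2$, $k/2<\ell<k$ and $\ell=k$ gives
$$\E\big[e^{V^2/2}\big]\le1+e^{\eps k/4}\left(e^{g-\eps k/2}+|\Y|e^{-\eps k-\eps^2k^2/8}\right)\le3.$$
Let $W$ be the change in $\eps\ell+V^2$ when $x$ is replaced by a neighbour. Since $\ell$ changes by at most one, $|W|\le2\eps(1+V)$. Thus $W$ is subgaussian at scale $O(\eps)$, and $W_0=W-\E[W]$ satisfies $\E[e^{tW_0}]\le e^{c\eps^2t^2}$ for all real $t$. The privacy loss is $Z=W_0+\ln\E[e^{-W_0}]$. Hence $\E[e^{tZ}]\le e^{c\eps^2(t^2+t)}$ for $t>0$.
\end{proof}

\section{Shrinking a Class}\label{sec:shrink}

Theorem \ref{thm:main} follows by iterating one step.

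\begin{prop}\label{prop:step}
Let $H$ have exponent $d$ and size at most $2^L$. Let $L$ and $u$ be integers, with $u$ larger than an absolute constant, such that
\begin{equation}\label{eq:u}
(ndLu)^{1000d}\le2^u,\qquad L\ge u^{200},\qquad n\ge u^{122}L^{7/8}/\sqrt\rho.
\end{equation}
There is a $\rho$-zCDP mechanism that outputs a nonempty $H'\subseteq H$ of size at most $2^{L/2}$ and satisfies $\opt(H',x)\ge\opt(H,x)-3/\sqrt u$ with probability at least $1-2^{-u/2}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Round $L$ up to a power of two. Let $u=\lceil C_0d\log^2(ndL/\beta)/\alpha^2\rceil$ for a large constant $C_0$, so that the first condition of \eqref{eq:u} holds. The hypothesis gives $n\ge u^{202}L^{7/8}/\sqrt\rho$.

While $L\ge u^{200}$, apply Proposition \ref{prop:step} with budget $\rho/(2u)$ and halve $L$. There are at most $\log L\le u$ rounds. Together they lose at most $\alpha/2$, except with probability $\beta/2$. Finish with the $\sqrt\rho$-differentially private exponential mechanism on the remaining class. Except with probability $\beta/2$, it loses at most $2(u^{200}+\ln(2/\beta))/(n\sqrt\rho)\le\alpha/2$ \cite[Lemma 7.3]{BS16}.
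\end{proof}

The proof of Proposition \ref{prop:step} occupies the rest of this section and Sections \ref{sec:pools}--\ref{sec:score}. After merging points that $H$ does not distinguish, we have $|\X|\le2^{dL}$.

\subsection{Parameters}

Powers of $u$ can be ignored on a first reading. Set $m=2u^8$, $D=u^{10}$ and $\gamma=u^{-24}$. The remaining parameters are as follows.
\begin{center}
\begin{tabular}{lll}
Definition & Role & Size up to powers of $u$\\\hline
$k=\lceil nL^{-3/8}\rceil$ & rows that may change & $nL^{-3/8}$\\
$w=\lceil nL^{-1/4}\rceil$ & candidates per pool & $nL^{-1/4}$\\
$s=u^7w$ & error of a candidate & $nL^{-1/4}$\\
$P=\lfloor\gamma n/(mw)\rfloor$ & number of pools & $L^{1/4}$\\
$E=32uDk$ & candidates that may be missed & $nL^{-3/8}$\\
$J=\lfloor w/(4E)\rfloor$ & stages per pool & $L^{1/8}$\\
$\Delta=\lceil4uL\sqrt{s/n}\rceil+u$ & log-size of a container & $L^{7/8}$\\
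$\lambda=\lceil16DLE/w\rceil$ & slack in priority & $L^{7/8}$\\
$r=L^{1/8}/u^{23}$ & radius in the graph & $L^{1/8}$
\end{tabular}
\end{center}
Each rounding changes its argument by at most a factor of two. Substitution gives $P,J\ge1$ and $s\le\gamma n$, as well as
\begin{equation}\label{eq:param}
PJ\ge L^{3/8}/u^{44},\qquad D\Delta+\lambda+u+1\le u^{22}L^{7/8}.
\end{equation}

We will apply Lemma \ref{lem:priority} three times. Each time $\Gamma$ is at most a fixed power of $ndLu$, and \eqref{eq:u} makes the bound of the lemma at most $2^{t+u/2}$. The first application gives a priority on $H$, for the family of all sets obtained by prescribing values at up to $n$ points.

\subsection{Lists and Containers}

\begin{defn}
A \emph{list} on a tuple $y$ of points is a set of the form
$$\{h\in H:\ \pi(h)\ge p,\ \text{$h$ differs from $h_0$ on at most $t$ entries of $y$}\},$$
where $h_0\in H$, $0\le p\le2L$ and $t\ge0$. A \emph{container} is a list of size at most $2^\Delta$ on a tuple of length at most $m$.
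\end{defn}

There are at most $(2|\X|+1)^m(m+1)(2L+1)\le2^{DL}$ containers. By the dual part of the exponent bound, on any $N\ge2$ hypotheses the containers have at most
\begin{equation}\label{eq:patterns}
(2N^d+1)^m(m+1)(N+1)\le N^D
\end{equation}
membership patterns.

The second application of Lemma \ref{lem:priority} gives a priority on containers, also written $\pi$, with values at most $2DL$. Its family consists of the sets $\{K:K\supseteq I\}$ for $I\subseteq H$ with $|I|\le n$. Nothing defined so far depends on the dataset.

\section{Pools of Candidates}\label{sec:pools}

In this section we find many disjoint groups of rows. Each group determines a good hypothesis, and all of these hypotheses lie in one container. Fix $x\in\X^n$ and $U\subseteq[n]$ with $|U|\ge(1-\gamma)n$. Write $\diff(h,h')=\{i\in U:h(x_i)\ne h'(x_i)\}$.

\subsection{A Good Hypothesis with Few Kinds of Rivals}

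\begin{lem}\label{lem:isolate}
There are $h^*,h_1,\dots,h_b\in H$ with $b<u$ such that the sets $B_0=U$ and $B_j=\diff(h^*,h_j)$ have size at least $s$ and the following hold.
\begin{enumerate}
\item[(i)] $\sum_{i\in U}h^*(x_i)\ge\sum_{i\in U}h(x_i)-2n/\sqrt u$ for all $h\in H$.
\item[(ii)] For $0<\eta\le1$, at most $2^{4uL\sqrt\eta+u}$ hypotheses $h$ have both $\pi(h)\ge\pi(h^*)$ and $|\diff(h,h^*)|\le\eta n$.
\item[(iii)] If $\pi(h)\ge\pi(h^*)$ and $|\diff(h,h^*)|\ge s$, then $|\diff(h,h^*)\cap B_j|\ge|B_j|/u^4$ for some $j\in\{0,\dots,b\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Represent each pattern on $U$ by the first hypothesis that has it. There are at most $n^d$ representatives.

For each representative $h$, run the following greedy procedure, starting from $B_0=U$. At step $j$, look for a representative $h_j$ with $\pi(h_j)\ge\pi(h)$ such that $B_j=\diff(h,h_j)$ has size at least $s$ and
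\begin{equation}\label{eq:greedy}
|B_j\cap B_i|<|B_i|/u^4\qquad\text{for all }0\le i<j.
\end{equation}
Stop when there is none. Call $h$ \emph{crowded} if the procedure completes $u$ steps. A representative that is not crowded satisfies (iii).

Now draw independent standard Gaussians $\xi_i$, and let $h^*$ be a representative that maximizes
$$\Phi(h)=\frac1n\sum_{i\in U}h(x_i)+\frac{\pi(h)}{2uL}+\frac1{u\sqrt n}\sum_{i\in U}\xi_ih(x_i).$$

Fix a crowded $h$. Its sets $B_1,\dots,B_u$ do not depend on $\xi$. The variables
$$N_j=|B_j|^{-1/2}\sum_{i\in U}\xi_i\big(h_j(x_i)-h(x_i)\big)$$
are standard Gaussians. By \eqref{eq:greedy}, $|B_i\cap B_j|\le\sqrt{|B_i||B_j|}/u^2$ for $i\ne j$, so their covariance matrix has norm at most $2$.

If $h$ maximizes $\Phi$, then $\sqrt{|B_j|/n}\,N_j/u\le|B_j|/n$ for every $j$. Since $|B_j|<n/u^4$, this gives $N_j\le1/u$, and hence $\sum_j\max\{N_j,0\}\le1$. This sum has mean $u/\sqrt{2\pi}$ and is a $\sqrt{2u}$-Lipschitz function of $\xi$. By Gaussian concentration, $h$ is a maximizer with probability at most $\exp(-(u/3)^2/(4u))=e^{-u/36}$.

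Also, except with probability $2n^{2d}e^{-u/2}$, all pairs of representatives satisfy
$$\Big|\sum_{i\in U}\xi_i\big(h(x_i)-h'(x_i)\big)\Big|\le\sqrt{u\,|\diff(h,h')|}.$$
By \eqref{eq:u}, we can fix $\xi$ so that this holds and $h^*$ is not crowded. Then $\Phi(h^*)\ge\Phi(h)$ gives (i), since $1/u+1/\sqrt u\le2/\sqrt u$.

If $h$ is a representative with $|\diff(h,h^*)|\le\eta n$, the same comparison gives
$$\pi(h)-\pi(h^*)\le2uL\big(\eta+\sqrt{\eta/u}\big)\le4uL\sqrt\eta.$$
By Lemma \ref{lem:priority}, at most $2^{4uL\sqrt\eta+u/2}$ hypotheses with the pattern of $h$ have priority at least $\pi(h^*)$. Summing over patterns proves (ii).
\end{proof}

\subsection{Forming the Groups}\label{sec:groups}

Give each index $i$ independent uniform labels $\omega_i\in[0,1]$ and $\iota_i\in[w]$. Put $n_j=|B_j|$. For $i\in U$ and $g\in[w]$, define
$$p_i=\max\{s/n_j:i\in B_j\},\qquad G_g=\{i\in U:\omega_i\le p_i,\ \iota_i=g\}.$$
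The \emph{candidate} $c_g$ is the first hypothesis that agrees with $h^*$ on the rows in $G_g$. We call $(c_1,\dots,c_w)$ a \emph{pool}.

\begin{lem}\label{lem:pool}
With probability at least $1-2^{-u}$, all of the following hold.
\begin{enumerate}
\item[(i)] Every group has at most $m$ rows.
\item[(ii)] Every candidate has $\pi(c_g)\ge\pi(h^*)$ and $|\diff(c_g,h^*)|<s$.
\item[(iii)] Some container includes the whole pool.
\end{enumerate}
\end{lem}
\begin{proof}
For fixed $g$, each $i\in U$ joins $G_g$ independently with probability $p_i/w$. The expected size of $G_g$ is at most $us/w=m/2$. Let $\mu(h)$ be the expected size of $G_g\cap\diff(h,h^*)$. By Lemma \ref{lem:isolate}(iii),
\begin{equation}\label{eq:mu}
\pi(h)\ge\pi(h^*)\ \text{ and }\ \mu(h)<u^3\quad\Longrightarrow\quad|\diff(h,h^*)|<s.
\end{equation}

Apply Chernoff bounds, and a union bound over the $w$ groups and at most $n^d$ patterns. With probability at least $1-2^{-u}$, we obtain (i) and the following.
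\begin{itemize}
\item If $\mu(h)\ge u$, then $h$ differs from $h^*$ somewhere in every group.
\item If $\mu(h)<u$, then $h$ differs from $h^*$ on at most $u^2$ rows of $G_1$.
\item If $\mu(h)\ge u^3$, then $h$ differs from $h^*$ on more than $u^2$ rows of $G_1$.
\end{itemize}

Since $h^*$ agrees with itself, $\pi(c_g)\ge\pi(h^*)$. The first item gives $\mu(c_g)<u$, so \eqref{eq:mu} proves (ii).

Consider the list on the rows of $G_1$ with $h_0=h^*$, $p=\pi(h^*)$ and $t=u^2$. It includes every candidate, by the second item. By the third item and \eqref{eq:mu}, all its members satisfy $|\diff(h,h^*)|<s$. Lemma \ref{lem:isolate}(ii) then bounds its size by $2^\Delta$, so it is a container.
\end{proof}

When these conclusions hold, Lemma \ref{lem:isolate}(i) and $s\le\gamma n$ give
\begin{equation}\label{eq:good}
c_g(x)\ge\opt(H,x)-2/\sqrt u-2\gamma\qquad\text{for all }g.
\end{equation}

\section{A Graph on Containers}\label{sec:graph}

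Fix a pool that lies in some container. For $A\subseteq[w]$, let $K(A)$ be the first container that includes $\{c_g:g\in A\}$. Its priority cannot decrease when $A$ shrinks.

A set of hypotheses \emph{misses} the index $g$ if it does not contain $c_g$. A container is \emph{typical} for $A$ if it misses at most $E$ indices of $A$ and has priority at least $\pi(K(A))$. A \emph{sample} of $A$ is a random subset that keeps each index independently with probability $1/(8k)$.

\begin{lem}\label{lem:typical}
Let $R$ be a sample of $A$, and let $T\subseteq[w]$ be fixed with $|T|\le4k$. Then $K(R\setminus T)$ is typical for $A$ with probability at least $1-2^{-u}$.
\end{lem}
\begin{proof}
The condition on priority always holds. A fixed container that misses more than $E$ indices of $A$ misses none of $R\setminus T$ with probability at most $e^{-(E-4k)/(8k)}=e^{1/2-4uD}$. Take a union bound over the at most $w^D$ patterns allowed by \eqref{eq:patterns}.
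\end{proof}

\subsection{Spreading Out the Influence of Candidates}

\begin{lem}\label{lem:stages}
There are sets $A_1,\dots,A_J\subseteq[w]$, called \emph{stages}, each of size at least $w/2$, with the following properties.
\begin{enumerate}
\item[(i)] There are integers $t_j$ and a sequence of at most $w/E$ containers $K_1,K_2,\dots$ such that $A_j=\{g:c_g\in K_1\cap\dots\cap K_{t_j}\}$.
\item[(ii)] Every container that misses at most $2E$ indices of $A_j$ has priority at most $\pi(K(A_j))+\lambda$.
\item[(iii)] For $g\in A_j$, let $v_j(g)$ be the probability that $K(R)$ misses $g$ when $R$ is a sample of $A_j$. Put $v_j(g)=0$ for $g\notin A_j$. Then $\sum_jv_j(g)\le u$ for every $g$.
\end{enumerate}
\end{lem}
\begin{proof}
Start with $A=[w]$, and do the following for $j=1,\dots,J$.
\begin{itemize}
\item While some container violates (ii) for $A$, delete from $A$ the indices it misses.
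\item Set $A_j=A$. Draw a sample $R$ of $A$, and delete the indices that $K(R)$ misses.
\end{itemize}

Each step of the first kind raises $\pi(K(A))$ by more than $\lambda$. So there are at most $2DL/\lambda\le w/(8E)$ such steps, and they delete at most $w/4$ indices in total. By Lemma \ref{lem:typical}, the steps of the second kind delete at most $JE\le w/4$ indices, except with probability $J2^{-u}$. This gives (i), (ii) and the size bound.

For (iii), fix $g$ and put $M_j=\mathbf 1[g\in A_j]\exp(\sum_{i<j}v_i(g))$. This is a supermartingale with $M_1\le1$, because $(1-v)e^v\le1$. If $\sum_jv_j(g)>u$, then $M_j>e^{u-1}$ at the last stage containing $g$. By the maximal inequality, this has probability at most $e^{1-u}$. Finally, $J2^{-u}+we^{1-u}<1$.
\end{proof}

\subsection{Typical Containers Are Adjacent}

\begin{defn}
For $\Lambda\subseteq H$, let $N(\Lambda)$ be the set of containers $K$ that are among the first $2^{\lambda+u}$ containers including $\Lambda\cap K$. Containers $K$ and $K'$ are \emph{adjacent} if $K\in N(K')$ and $K'\in N(K)$.
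\end{defn}

This graph does not depend on the dataset. Counting the possible intersections $\Lambda\cap K$ with \eqref{eq:patterns} gives
\begin{equation}\label{eq:degree}
|N(\Lambda)|\le\max\{|\Lambda|,2\}^D\cdot2^{\lambda+u}.
\end{equation}
In particular, the graph has degree at most $2^{D\Delta+\lambda+u}$.

\begin{lem}\label{lem:adjacent}
If $K$ is typical for a stage $A_j$, and $\Lambda\subseteq H$ misses at most $E$ indices of $A_j$, then $K\in N(\Lambda)$. Hence any two containers typical for the same stage are equal or adjacent.
\end{lem}
\begin{proof}
Let $I$ be the set of candidates in $\Lambda\cap K$. A container including $I$ misses at most $2E$ indices of $A_j$, so its priority is at most $\pi(K(A_j))+\lambda\le\pi(K)+\lambda$. By Lemma \ref{lem:priority}, at most $2^{\lambda+u}$ containers including $I$ have priority at least $\pi(K)$. Among them are $K$ and all earlier containers that include $\Lambda\cap K$.
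\end{proof}

\section{The Score}\label{sec:score}

Draw $P$ independent sets of labels as in Section \ref{sec:groups}, and use them for all datasets.

Given $x$, build $P$ pools one after another. Start with $U=[n]$, and after each pool remove its groups from $U$. The choices in Lemma \ref{lem:isolate} are made by a fixed rule that looks only at $x$ and $U$. If a conclusion of Lemma \ref{lem:pool} fails for some pool, stop. Otherwise, call $x$ \emph{successful}.

At most $Pmw\le\gamma n$ rows are ever removed, so Section \ref{sec:pools} applies throughout. Each fixed $x$ is therefore successful with probability at least $1-P2^{-u}$. From now on, fix the labels. For each pool of each successful dataset, fix stages as in Lemma \ref{lem:stages}.

A \emph{hint} is an element of $\Y=\X^{u^{49}}$. For a hint $y$, let $\mathcal N_y$ be the union of $N(\Lambda)$ over all lists $\Lambda$ on $y$ of size at most $2^{9L/(uD)}$. Using distance in the graph, define
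$$f_y(K)=\min\{1,\ \mathrm{dist}(K,\mathcal N_y)/r\},\qquad H_y=\bigcup\{K:f_y(K)<1\}.$$
These objects do not depend on $x$. For successful $x$, the \emph{score} of $y$ is
$$S_x(y)=\E\big[f_y(K(R))\big],$$
where $R$ is a sample of a uniformly random stage of a uniformly random pool.

\subsection{Low Scores Exist and Are Useful}

\begin{lem}\label{lem:useful}
Every hint satisfies $|H_y|\le2^{L/2}$. If $x$ is successful, then $\min_yS_x(y)\le2^{-u}$, and $H_y$ contains a candidate of $x$ whenever $S_x(y)\le1/2$.
\end{lem}
\begin{proof}
There are at most $u^{49d}(u^{49}+1)(2L+1)\le2^u$ lists on $y$. So \eqref{eq:degree} gives $\log|\mathcal N_y|\le9L/u+\lambda+2u$. By \eqref{eq:param}, a ball of radius $r$ in the graph has at most $2^{L/u}$ vertices. Thus $\log|H_y|\le10L/u+\lambda+2u+\Delta\le L/2$.

Now draw the entries of $y$ independently from the rows of $x$. By Hoeffding's inequality, with positive probability every pair of hypotheses has disagreement rates on $y$ and on $x$ that differ by at most $\gamma$. Fix such a $y$.

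Given a pool, let $\Lambda$ be the list on $y$ with $h_0=h^*$, $p=\pi(h^*)$ and $t=3\gamma u^{49}$. Each candidate differs from $h^*$ on at most $s+\gamma n\le2\gamma n$ rows of $x$, so $\Lambda$ includes the pool. Each member of $\Lambda$ differs from $h^*$ on at most $4\gamma n$ rows. By Lemma \ref{lem:isolate}(ii),
$$\log|\Lambda|\le8uL\sqrt\gamma+u\le9L/(uD).$$
By Lemma \ref{lem:adjacent}, $f_y$ vanishes on every container that is typical for a stage. Lemma \ref{lem:typical} then gives $S_x(y)\le2^{-u}$.

Finally, if $S_x(y)\le1/2$, Lemma \ref{lem:typical} shows that $f_y(K)<1$ for some $K$ that is typical for a stage. Stages have size at least $w/2>E$, so $K$ contains a candidate.
\end{proof}

\subsection{Nearby Datasets Have Few Different Scores}

\begin{lem}\label{lem:stable}
For every $x\in\X^n$, the successful datasets within distance $k$ of $x$ can be divided into at most $2^{2u^2L^{3/8}}$ classes such that, for $x',x''$ in the same class,
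$$\max_y|S_{x'}(y)-S_{x''}(y)|\le\sigma:=u^{69}/\sqrt L.$$
\end{lem}
\begin{proof}
\emph{The classes.} Let $x'$ be a successful dataset within distance $k$ of $x$. Each of its pools comes with hypotheses $h^*,h_1,\dots,h_b$, numbers $n_0,\dots,n_b$, containers $K_1,K_2,\dots$ and numbers $t_1,\dots,t_J$. Keep all of these fixed, and \emph{replay} the construction on $x$. That is, pool by pool, recompute $U$, $B_j$, $p_i$, $G_g$, $c_g$ and $A_j$ from the rows of $x$, using the formulas in Section \ref{sec:pools} and Lemma \ref{lem:stages}(i). The replay need not satisfy any of our lemmas. Put two datasets in the same class if their replays have the same candidates and the same stages.

For one pool, the replayed groups and candidates are determined by the earlier replayed groups, the numbers $b$ and $n_j$, and the patterns of at most $u$ hypotheses on $x$. This allows at most $un^{(d+1)u}\le2^{u^2}$ possibilities. The replayed stages are then determined by the $t_j$ and by the patterns of at most $w/E$ containers on the replayed candidates. By \eqref{eq:patterns}, this allows at most $2^{uDw/E}\le2^{w/k}$ possibilities. So the logarithm of the number of classes is at most
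$$P(u^2+w/k)\le2u^2n/k\le2u^2L^{3/8}.$$

\emph{Datasets in one class share most candidates.} With the hypotheses, numbers and labels fixed, the group that index $i$ joins depends only on row $i$. Each index joins at most one group over all pools. A changed row therefore affects at most two groups, one in $x'$ and one in the replay.

Consequently, if $x'$ and $x''$ are in the same class, there are sets $T_1,\dots,T_P\subseteq[w]$ with $\sum_\theta|T_\theta|\le4k$ such that the candidates and stages of pool $\theta$ agree outside $T_\theta$. Replacing $K(R)$ by $K(R\setminus T_\theta)$ in the definition of the score gives the same function $\tilde S$ for both datasets.

\emph{Removing these candidates has little effect.} Consider stage $A_j$ of pool $\theta$ of $x'$, and write $T=T_\theta$. If $K(R\setminus T)$ misses no index of $R\cap T$, then it equals $K(R)$. The set $R\setminus T$ is independent of $R\cap T$. It is also distributed as $R$ conditioned on $R\cap T=\emptyset$, an event of probability at least $1/2$. Hence
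$$\P[K(R)\ne K(R\setminus T)]\le\frac1{8k}\sum_{g\in T}2v_j(g).$$
By Lemma \ref{lem:stages}(iii), these probabilities sum to at most $u$ over all pools and stages.

By Lemmas \ref{lem:typical} and \ref{lem:adjacent}, the two containers are equal or adjacent except with probability $2^{1-u}$. Since $f_y$ changes by at most $1/r$ along an edge,
$$|S_{x'}(y)-\tilde S(y)|\le\frac{u}{PJr}+2^{1-u}\le\frac{u^{68}}{\sqrt L}+2^{1-u}\le\frac\sigma2.$$
The same bound holds for $x''$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

We have $|\Y|\le2^a$ with $a=u^{50}L$. Let $B=8a$. Apply Lemma \ref{lem:priority} a third time, now to $\Y$. The family consists of the sets $\{y:BS_x(y)\le i\}$ for successful $x$ and $i\in\{0,\dots,B\}$.

For successful $x$, let $F(x)$ be a hint that maximizes $\pi(y)-BS_x(y)$. Priorities are at most $B/4$, so Lemma \ref{lem:useful} gives $S_x(F(x))\le1/2$.

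We count the values of $F$ on a Hamming ball of radius $k$. Fix a class from Lemma \ref{lem:stable} and a member $x'$ of it. Let $V=\max_y(\pi(y)-BS_{x'}(y))$. Every value $y$ of $F$ on this class satisfies
$$\pi(y)-BS_{x'}(y)\ge V-2B\sigma.$$
Suppose $\lceil BS_{x'}(y)\rceil=i$. Then $\pi(y)\ge V+i-1-2B\sigma$, while all priorities in $\{y':BS_{x'}(y')\le i\}$ are at most $V+i$. By Lemma \ref{lem:priority}, at most $2^{2B\sigma+1+u/2}$ such hints exist. Summing over $i$ and over classes, $F$ takes at most
$$2^{2u^2L^{3/8}}\cdot(B+1)\cdot2^{16u^{119}\sqrt L+1+u/2}\le\exp\big(u^{120}\sqrt L\big)$$
values on the ball.

Set $\eps=\sqrt{\rho/c}$. By \eqref{eq:u}, $\eps k\ge u^{122}\sqrt{L/c}$, so Lemma \ref{lem:select} applies to $F$. Run its mechanism to obtain $y$, and output $H_y$. If $y=\bot$ or $H_y$ is empty, output a fixed singleton instead. This is $\rho$-zCDP for every choice of the labels, and the output has size at most $2^{L/2}$.

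Except with probability $P2^{-u}+e^{-u}\le2^{-u/2}$, we have $y=F(x')$ for some successful $x'$ within distance $k$ of $x$. Then $H_y$ contains a candidate of $x'$, by Lemma \ref{lem:useful}. Applying \eqref{eq:good} to $x'$ gives
$$\opt(H_y,x)\ge\opt(H,x)-2/\sqrt u-2\gamma-2k/n\ge\opt(H,x)-3/\sqrt u.$$
This completes the proof. \qed

\section{Query Release}

The usual multiplicative weights reduction from query release to selection takes about $\log|\X|$ rounds, which would cancel our saving. We use much larger updates, so that each round halves the relative entropy.

\begin{proof}[Proof of Theorem \ref{thm:release}]
Close $Q$ under complements. The resulting class has exponent $d+1$. Identify $x$ with its empirical distribution, and write $\nu(f)=\E_\nu[f]$ and $\|\nu-x\|=\max_{q\in Q}(x(q)-\nu(q))$. Put
$$T=\lceil\log(2\ln|\X|/\alpha^2)\rceil,\qquad\eta=\alpha/(2T),\qquad\Psi_t=2^{-t}\ln|\X|.$$
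We compute distributions $p_0,\dots,p_T$ with the following invariant:
\begin{equation}\label{eq:inv}
\text{some distribution $\nu$ satisfies }\ \|\nu-x\|\le t\eta\ \text{ and }\ \KL(\nu\|p_t)\le\Psi_t.
\end{equation}
The uniform distribution serves as $p_0$. By Pinsker's inequality, \eqref{eq:inv} for $t=T$ gives $\|p_T-x\|\le\alpha$.

\emph{One round.} Let $z=\Psi_t/\eta$. For $f$ in the convex hull of $Q$, define $o(f)=z^{-1}\ln p_t(e^{zf})\in[0,1]$. The minimax theorem and the Gibbs variational formula give
\begin{equation}\label{eq:dual}
\min_\nu\big[z^{-1}\KL(\nu\|p_t)+\|\nu-x\|\big]=\max_f\big[x(f)-o(f)\big].
\end{equation}
Let $\nu^*$ attain the minimum. By \eqref{eq:inv}, $\|\nu^*-x\|\le(t+1)\eta$.

Suppose $\hat f$ is within $\eta/2$ of the maximum, and let $p_{t+1}$ be proportional to $p_te^{z\hat f}$. Then
\begin{align*}
z^{-1}\KL(\nu^*\|p_{t+1})&=z^{-1}\KL(\nu^*\|p_t)-\nu^*(\hat f)+o(\hat f)\\
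&\le z^{-1}\KL(\nu^*\|p_t)+\|\nu^*-x\|-\big(x(\hat f)-o(\hat f)\big)\le\eta/2.
\end{align*}
Thus \eqref{eq:inv} holds for $t+1$.

\emph{Finding $\hat f$ privately.} Apply the uniform convergence theorem \cite{VC71} to the dual class. It shows that every $f$ in the convex hull is within $\eta/20$, at all points, of an average of $a=\mathrm{poly}(d/\eta)$ queries. Restricting to such averages lowers the maximum in \eqref{eq:dual} by at most $\eta/10$.

View a tuple $(q_1,\dots,q_a)$ as the Boolean function $(\xi,j)\mapsto q_j(\xi)$ on $\X\times[a]$. These functions form a class of exponent $O(ad)$ and size $|\X|^{O(ad)}$. The mean of such a function over the $an$ rows $(x_i,j)$ equals $x(f)$, where $f$ is the average of the tuple. One individual affects $a$ of these rows.

Divide the tuples into $O(1/\eta)$ buckets, so that the public quantity $o(f)$ varies by at most $\eta/20$ within each bucket. Apply Theorem \ref{thm:main} to each bucket with accuracy $\eta/20$. Then use the exponential mechanism to select among the results according to $x(f)-o(f)$, again with accuracy $\eta/20$. The total loss is at most $\eta/4$.

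There are $O(T/\eta)$ calls altogether. Dividing $\rho$ and $\beta$ among them, and accounting for groups of size $a$, costs a factor polynomial in $d$, $\log(2L)$ and $1/\alpha$.
\end{proof}

\end{document}
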